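# The Trade-off between Rounds and Evaluations for the Resource Allocation Problem with M♮-Convex Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $N$ indivisible units to $n$ players when the cost may be evaluated only in $k$ rounds of simultaneous queries. For separable convex costs and fixed $n$ and $k$, $\mathcal O(N^{1/k})$ evaluations suffice. We determine the exponent for finite-valued M♮-convex costs, a standard non-separable class that is solvable in polynomial time when rounds are unlimited.

For all $N\ge n\ge2$ and $k\ge1$, the number of evaluations needed lies between $(c\mu)^{n-1}$ and $k(C\mu)^{n-1}$, where $\mu=(N/n)^{1/k}$ and $c,C$ are absolute constants. It is therefore $\Theta(N^{(n-1)/k})$ for fixed $n$ and $k$. We also prove that, for fixed $k$, maximizing a gross substitutes valuation on $n$ items under a cardinality constraint takes $2^{\Omega(n)}$ value queries, and that polynomially many queries require $\Omega(\log n)$ rounds. All lower bounds allow randomization and queries at infeasible points.

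**Key words:** resource allocation; discrete convex analysis; adaptive complexity; gross substitutes; lower bounds

## 1 Introduction

We consider the problem of dividing $N$ units of a resource among $n\ge2$ players,

$$\min f(x_1,\dots,x_n)\quad\text{s.t.}\quad \sum_{i=1}^n x_i=N,\quad x_i\in\mathbb Z,\ x_i\ge0, \tag{1}$$

where $f:\mathbb Z^n\to\mathbb R$ is available only through evaluations.

It is convenient to record the unallocated amount as an extra coordinate $x_0=N-\sum_{i=1}^nx_i$. This identifies $\mathbb Z^n$ with

$$H=\Big\{x\in\mathbb Z^V:\sum_{i\in V}x_i=N\Big\},\qquad V=\{0,1,\dots,n\}.$$

The feasible points are those with $x\ge0$ and $x_0=0$. The cost $f$ is *M♮-convex* if, for all $x,y\in H$ and every $i\in V$ with $x_i>y_i$, there is a $j\in V$ with $x_j<y_j$ and

$$f(x)+f(y)\ge f(x-e_i+e_j)+f(y+e_i-e_j). \tag{2}$$

This class contains the separable convex and laminar convex costs (Murota [12]). It has many uses in inventory management (Chen and Li [4]), and on $\{0,1\}^n$ it corresponds to the gross substitutes valuations of economics (Fujishige and Yang [6]).

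For separable costs, Frederickson and Johnson [5] and Hochbaum [8] solve (1) in $\mathcal O(n\log(2+N/n))$ time. Shi, Zhang and Qin [14] approach that case through the number of phases. They obtain a bound of order $\sqrt N$ in $N$ with two phases, and a logarithmic bound with many phases. They close by asking about non-separable convex costs. For M♮-convex costs the total work is still polynomial in $n$ and $\log N$ (Shioura [15, 16], Tamura [17]). We ask whether a few phases still suffice.

To make the question independent of a particular algorithm, we count rounds of evaluations, as in Balkanski and Singer [1]. A *$k$-round algorithm* submits $k$ batches of points, and each batch may depend on the answers to earlier batches. This is the relevant measure when evaluations are simulations run in parallel, or questions sent to a bidder. Let $Q_k(n,N)$ be the least worst-case total number of evaluations with which a randomized $k$-round algorithm solves (1), with probability at least $2/3$, for every M♮-convex $f:\mathbb Z^n\to\mathbb R$.

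Our main result (Theorem 1) is that for all $N\ge n\ge2$ and $k\ge1$,

$$\left(\frac{(N/n)^{1/k}}{15000}\right)^{n-1}\le\ Q_k(n,N)\ \le\ k\left(45\,(N/n)^{1/k}\right)^{n-1}.$$

The exponent of $N$ is thus $(n-1)/k$, against $1/k$ for separable costs. In a bounded number of rounds, one cannot do essentially better than to search a full-dimensional grid in each round.

Theorem 2 covers the range in which $N/n$ is small. It shows that $k$ rounds require $\exp(\Omega(\min\{n,N\}/10^k))$ evaluations once the ratio in the exponent is large. For $N\ge n$, the two theorems imply that any algorithm with at most $2^{\sqrt n}$ evaluations needs $\Omega(\log N)$ rounds.

Theorem 2 also applies to gross substitutes valuations. The closest earlier work here is by Kupfer, Qian, Balkanski and Singer [11], who give a $(1-\epsilon)$-approximation under a cardinality constraint in $\mathcal O(\log n)$ rounds for constant $\epsilon$. Their nearly logarithmic lower bound assumes that only feasible sets are queried. For unrestricted queries, their lower bound covers one round. To our knowledge, ours is the first bound that excludes a constant number of rounds for polynomially many unrestricted queries.

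Round trade-offs are also known for ordered search [3], local search on grids [2] and nonsmooth convex optimization [13]. Karp, Upfal and Wigderson [10] prove a polynomial round lower bound for finding a matroid base with an independence oracle. That problem can be written with an M♮-convex cost taking the value $+\infty$, which conceals everything about a dependent set. Our costs are finite everywhere and our feasible set is known.

The difficulty is that M♮-convexity is not preserved by sums or maxima, the usual means of building hard convex functions. We show that a particular sum of nested bumps does preserve it. Such a sum can move the minimizer by a constant fraction of the radius of a ball while leaving every value outside that ball exactly unchanged.

Section 2 gives the upper bound. Section 3 builds the bumps, and Section 4 iterates them to prove Theorem 1. Section 5 treats small budgets and gross substitutes, and Section 6 lists what remains open.

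We write $t^+=\max\{t,0\}$ and $m=n+1$, and $e_i$ is the $i$th unit vector. Norms are taken over all coordinates in $V$. The indicator vector of a set $S$ is $\mathbf 1_S$.

## 2 Grid Algorithm

Call an integer vector $\ell\ge0$ *safe* if some optimal solution of (1) is at least $\ell$. Its *remaining budget* is $W=N-\sum_i\ell_i$. The next lemma extends the block lemma of [14, Lemma 1] to non-separable costs. Its exchange step is the minimizer cut of Shioura [15].

**Lemma 1.** *Let $\ell$ be safe with remaining budget $W$. Let $b\ge1$ be an integer with $K=\lfloor W/b\rfloor\ge n$, and put*

$$G=\Big\{\ell+(W-bK)e_1+b\sum_{i=1}^na_ie_i:\ a_i\in\mathbb Z,\ a_i\ge1,\ \sum_ia_i=K\Big\}.$$

*From the values $f(x-e_1+e_j)$, for $x\in G$ and $1\le j\le n$, one can compute a safe vector with remaining budget less than $nb$.*

*Proof.* We maintain an integer vector $h\ge0$, initially zero, such that $\ell+bh$ is safe. While $\sum_ih_i\le K-n$, choose $x\in G$ with $a_i\ge h_i+1$ for all $i$. Let $j$ minimize $f(x-e_1+e_j)$, and put $y=x-e_1+e_j$. Then $y$ is feasible and $y\ge\ell+bh$.

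Among the optimal solutions that are at least $\ell+bh$, take $x^*$ with $x^*_j$ largest. Suppose that $x^*_j<y_j$. By (2), some $p$ with $x^*_p>y_p$ satisfies

$$f(y)+f(x^*)\ge f(x-e_1+e_p)+f(x^*+e_j-e_p).$$

The first term on the right is at least $f(y)$. Hence $x^*+e_j-e_p$ is optimal. It is also at least $\ell+bh$, which contradicts the choice of $x^*$.

Thus $x^*_j\ge y_j\ge x_j\ge\ell_j+b(h_j+1)$, and we may increase $h_j$ by one. At the end, the remaining budget is $W-b(K-n+1)<nb$. □

**Algorithm 1** Grid Algorithm

```
1: ℓ ← 0;  λ ← ⌈(N/n)^(1/k)⌉
2: for j = 1, ..., k−1 do
3:     b ← λ^(k−j)
4:     if the remaining budget of ℓ is at least nb then
5:         evaluate the points of Lemma 1 in one round and update ℓ
6: evaluate all feasible x ≥ ℓ in one round and return the best
```

**Proposition 1.** *For $N\ge n$ and M♮-convex $f$, Algorithm 1 solves (1) in $k$ rounds with at most $k(45(N/n)^{1/k})^{n-1}$ evaluations, all at feasible points.*

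*Proof.* By Lemma 1, $\ell$ stays safe, and its remaining budget before round $j$ is at most $n\lambda^{k+1-j}$. So $K\le n\lambda$ in the first $k-1$ rounds, and $W\le n\lambda$ in the last.

The grid has $\binom{K-1}{n-1}$ points, and the last round has $\binom{W+n-1}{n-1}$ points. Each round therefore uses at most

$$n\binom{n(\lambda+1)}{n-1}\le en\,\big(e(\lambda+1)\big)^{n-1}$$

evaluations. The claim follows from $en\le(2e)^{n-1}$, $\lambda+1\le3(N/n)^{1/k}$ and $6e^2<45$. □

**Remark.** If $f=\sum_if_i(x_i)$, all values required in one round are determined by $\mathcal O(n\lambda)$ values of each $f_i$. Separable costs thus need only $\mathcal O(kn^2(N/n)^{1/k})$ evaluations.

## 3 Hiding the Optimum

For $x,c\in\mathbb Z^V$, define the one-sided distance

$$D(x,c)=\sum_{i\in V}(x_i-c_i)^+.$$

It satisfies $D(x,c)\le D(x,c')+D(c',c)$ and

$$2D(x,c)=\|x-c\|_1+\sum_{i\in V}(x_i-c_i). \tag{3}$$

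A sequence of centers $c^1,\dots,c^T\in\mathbb Z^V$ with integer radii $R_1,\dots,R_T$ is *nested* if $R_t>R_{t+1}+D(c^{t+1},c^t)$ for all $t<T$. The triangle inequality then gives

$$D(z,c^1)-R_1<D(z,c^2)-R_2<\dots<D(z,c^T)-R_T\qquad\text{for all }z\in\mathbb Z^V. \tag{4}$$

We use the local exchange theorem [12, Theorem 6.4] in the following form. A function $f:H\to\mathbb R$ is M♮-convex provided that, whenever $x,y\in H$ and $\|x-y\|_1=4$, inequality (2) holds for at least one pair $i,j$ with $x_i>y_i$ and $x_j<y_j$.

Both of our lower bounds rest on the next lemma. On a single unit cube, it is related to the known fact that compatible splits of a hypersimplex can be superposed [7, 9].

**Lemma 2.** *Let $s$ be separable convex on $\mathbb Z^V$, let $(c^t,R_t)_{t\le T}$ be nested, and let $w_t\ge0$. Then*

$$f(x)=s(x)+\sum_{t=1}^Tw_t\big(D(x,c^t)-R_t\big)^+\qquad(x\in H)$$

*is M♮-convex.*

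*Proof.* Let $x,y\in H$ with $\|x-y\|_1=4$. Write $x=z+e_a+e_b$ and $y=z+e_p+e_q$ with $\{a,b\}\cap\{p,q\}=\emptyset$. We allow $a=b$ and $p=q$. An exchange produces one of the two pairs

$$\{z+e_a+e_p,\ z+e_b+e_q\},\qquad\{z+e_a+e_q,\ z+e_b+e_p\}.$$

A separable convex function satisfies (2) for both pairs.

At all six points, $D(\cdot,c^t)$ lies between $D(z,c^t)$ and $D(z,c^t)+2$. If $D(z,c^t)\le R_t-2$, the $t$th term vanishes at all six points. If $D(z,c^t)\ge R_t$, it agrees there with the separable convex function $w_t(D(\cdot,c^t)-R_t)$. In either case it satisfies (2) for both pairs.

The remaining case is $D(z,c^t)=R_t-1$. By (4), it occurs for at most one $t$, so it suffices to find one good pair for that term.

Put $\pi_i=1$ if $z_i\ge c^t_i$, and $\pi_i=0$ otherwise. For all $i$ and $j$, including $i=j$,

$$\big(D(z+e_i+e_j,c^t)-R_t\big)^+=\pi_i\pi_j.$$

We must therefore show that

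$$\pi_a\pi_b+\pi_p\pi_q\ge\min\{\pi_a\pi_p+\pi_b\pi_q,\ \pi_a\pi_q+\pi_b\pi_p\}.$$

If the minimum is $2$, all four numbers equal $1$ and equality holds. If it is $1$, take a nonzero product from each of the two sums. In each of the four possible cases, either $\pi_a=\pi_b=1$ or $\pi_p=\pi_q=1$. If it is $0$, there is nothing to prove. □

We now define the perturbation. Fix $y\in H$, an integer $r\ge1$, and $u\in\mathbb Z^V$ with $\sum_iu_i=0$ and $\|u\|_\infty\le r$. For $t=1,\dots,2r$, put

$$c^t_i=\begin{cases}y_i-(2r+t),&t\le r+u_i,\\ y_i+(2r+t),&t>r+u_i.\end{cases}$$

Set $R_1=30mr$ and $R_{t+1}=R_t-\|c^{t+1}-c^t\|_1-1$. The *bump* with these parameters is

$$B_{y,r,u}(x)=2\sum_{t=1}^{2r}\big(R_t-D(x,c^t)\big)^+.$$

**Lemma 3.** *These centers and radii have the following properties.*

(a) *For each $i$, the numbers $c^t_i$ are distinct and satisfy $2r<|c^t_i-y_i|\le4r$. Exactly $r+u_i$ of them are below $y_i$.*

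(b) *The sequence is nested, and $19mr\le R_t\le30mr$.*

(c) *If $x\in H$ and $D(x,c^1)<R_1$, then $\|x-y\|_1<68mr$.*

*Proof.* Part (a) and nestedness follow from the definitions. As $t$ increases, each coordinate of $c^t$ moves in unit steps, apart from at most one jump of length at most $8r$. Its total movement is at most $10r$. Hence $R_{2r}\ge30mr-10mr-2r\ge19mr$, which proves (b).

For (c), the triangle inequality gives $D(x,y)<30mr+4mr$. Since $x,y\in H$, equation (3) gives $\|x-y\|_1=2D(x,y)$. □

### 3.1 A Simple Example

Take $n=2$, $N=1000$, $y=(0,500,500)$, $r=1$ and $u=(0,1,-1)$. Then

$$c^1=y+(-3,-3,3),\quad c^2=y+(4,-4,4),\quad R_1=90,\quad R_2=80.$$

Let $f(x)=\|x-y\|_2^2+B_{y,r,u}(x)$ and $\xi=x-y$, so that $\xi_0+\xi_1+\xi_2=0$. When $\|\xi\|_\infty\le3$,

$$B_{y,r,u}(x)=2(84-\xi_0-\xi_1)+2(76-\xi_1)=320-2\xi_1+2\xi_2.$$

Near $y$ we thus have $f(x)=\|x-(y+u)\|_2^2+318$, and the minimizer has moved to $(0,501,499)$. When $\|\xi\|_1\ge204$, we have $f(x)=\|x-y\|_2^2$ exactly, so evaluations there reveal nothing about $u$.

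## 4 Multi-Round Lower Bound

We place $k+1$ random bumps inside one another, so that each round is likely to uncover at most one of them. The following standard argument from parallel lower bounds (compare [10, 13]) makes this precise.

**Lemma 4.** *Let a function $f$ and a set $A$ be determined by random variables $\sigma_1,\dots,\sigma_{k+1}$. For $j\le k$, let $f_j$ be a function determined by $\sigma_1,\dots,\sigma_j$. Suppose that for every point $x$ and every $j\le k$,*

$$\Pr[f(x)\ne f_j(x)\mid\sigma_1,\dots,\sigma_{j-1}]\le p,\qquad\Pr[x\in A\mid\sigma_1,\dots,\sigma_k]\le p'.$$

*Then a randomized $k$-round algorithm with at most $Q$ evaluations of $f$ returns a point of $A$ with probability at most $Qp+p'$.*

*Proof.* Fix the algorithm's random choices. Consider the modified run in which round $j$ is answered with $f_j$. If the algorithm would exceed its budget or has no prescribed next step, stop it with a fixed output.

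In this run, the queries of round $j$ are determined by $\sigma_1,\dots,\sigma_{j-1}$. The expected number of answers that differ from $f$ is therefore at most $Qp$. If no answer differs, the modified and true runs coincide. The output of the modified run is determined by $\sigma_1,\dots,\sigma_k$, so it lies in $A$ with probability at most $p'$. □

**The instance.** Put $\mu=(N/n)^{1/k}$ and assume for now that $\mu\ge15000$. Let

$$\lambda=\lfloor\mu/2\rfloor,\qquad r_j=\lambda^{k+1-j}\quad(j=1,\dots,k+1).$$

Then $r_{j+1}\le r_j/4$, $r_{k+1}=1$ and $2r_1\le\lfloor N/n\rfloor$. Fix a feasible $y^0$ with $y^0_i\ge\lfloor N/n\rfloor$ for all $i\ge1$.

Independently for each $j$, draw $a_1,\dots,a_{n-1}$ independently and uniformly from $\{0,\dots,r_j\}$, and set $a_0=a_n=0$. Define $u^j_0=0$ and $u^j_i=a_i-a_{i-1}$ for $i\ge1$. The vector $u^j$ has sum zero, satisfies $\|u^j\|_\infty\le r_j$, and is uniform over $(r_j+1)^{n-1}$ values.

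Let $y^j=y^{j-1}+u^j$ and $y^*=y^{k+1}$. For every $j$,

$$\|y^*-y^{j-1}\|_\infty\le2r_j. \tag{5}$$

In particular, $y^*$ is feasible. Define

$$f_j(x)=\|x-y^0\|_2^2+\sum_{h=1}^jB_{y^{h-1},r_h,u^h}(x),\qquad f=f_{k+1}.$$

Write $c^{j,t}$ and $R_{j,t}$ for the centers and radii of the $j$th bump.

**The cost is M♮-convex.** First, the whole sequence of centers and radii, in lexicographic order, is nested. Within a bump this is Lemma 3(b). The last center of bump $j$ and the first center of bump $j+1$ differ by at most $4r_j+r_j+4r_{j+1}\le6r_j$ in each coordinate, and

$$R_{j+1,1}+6mr_j\le13.5\,mr_j<19\,mr_j\le R_{j,2r_j}.$$

Next, the identity $(R-D)^+=R-D+(D-R)^+$ gives

$$f(x)=\text{const}+\sum_{i\in V}s_i(x_i)+2\sum_{j,t}\big(D(x,c^{j,t})-R_{j,t}\big)^+, \tag{6}$$

where

$$s_i(\xi)=(\xi-y^0_i)^2-2\sum_{j,t}(\xi-c^{j,t}_i)^+.$$

The second difference of $s_i$ at an integer $\xi$ is $2-2\,|\{(j,t):c^{j,t}_i=\xi\}|$. So $s_i$ is convex if the numbers $c^{j,t}_i$ are all distinct.

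The numbers from bump $j$ are distinct and lie more than $2r_j$ from $y^{j-1}_i$. Those from a later bump $h>j$ lie within

$$r_j+\dots+r_{h-1}+4r_h\le r_j+4r_{j+1}\le2r_j$$

of $y^{j-1}_i$. Hence all are distinct, and Lemma 2 applies to (6).

**The unique optimum is $y^*$.** By (5) and Lemma 3(a), no $c^{j,t}_i$ equals $y^*_i$, and exactly $r_j+u^j_i$ of the numbers from bump $j$ lie below $y^*_i$. With $\rho=\sum_jr_j$, this gives

$$s_i(y^*_i\pm1)-s_i(y^*_i)=1\pm\Big(2(y^*_i-y^0_i)-2\sum_j(r_j+u^j_i)\Big)=1\mp2\rho.$$

Thus $y^*_i$ is the unique integer minimizer of the convex function $s_i(\xi)+2\rho\xi$. Since $\sum_ix_i$ is constant on $H$, the point $y^*$ is the unique minimizer of $\sum_is_i(x_i)$ on $H$.

The last sum in (6) is nonnegative. It vanishes at $y^*$, because $D(y^*,c^{j,t})\le6mr_j<R_{j,t}$. So $y^*$ is the unique minimizer of $f$.

**Counting evaluations.** Fix $x\in H$ and $j\le k$. If $f(x)\ne f_j(x)$, then $D(x,c^{h,t})<R_{h,t}$ for some $h>j$ and some $t$. By (4), $D(x,c^{j+1,1})<R_{j+1,1}$. Lemma 3(c) then gives

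$$\|x-y^j\|_1<68mr_{j+1}\le204\,d\,r_{j+1},\qquad\text{where }d=n-1.$$

The point $y^j$ is determined by its coordinates $1,\dots,d$. An $\ell_1$-ball of integer radius $R$ in $\mathbb Z^d$ has at most $2^d\binom{R+d}{d}\le(2e(1+R/d))^d$ points. So at most $(1115\,r_{j+1})^d$ values of $y^j$ satisfy the displayed inequality.

Given $u^1,\dots,u^{j-1}$, the point $y^j$ is uniform over $(r_j+1)^d$ values. Hence Lemma 4 applies with $\sigma_j=u^j$, $A=\{y^*\}$, and

$$p=(1115/\lambda)^d,\qquad p'=2^{-d}\le1/2.$$

Success probability $2/3$ forces $Qp\ge1/6$, and therefore

$$Q\ge(\lambda/6690)^d\ge(\mu/15000)^d.$$

If $\mu<15000$, the same bound holds because at least one evaluation is needed. Together with Proposition 1, this proves our main theorem.

**Theorem 1.** *For all $N\ge n\ge2$ and $k\ge1$, the resource allocation problem with finite-valued M♮-convex costs satisfies*

$$\left(\frac{(N/n)^{1/k}}{15000}\right)^{n-1}\le Q_k(n,N)\le k\left(45\,(N/n)^{1/k}\right)^{n-1}.$$

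*The upper bound is attained deterministically with feasible queries. The lower bound holds for integer-valued costs and for randomized algorithms that may query any point of $\mathbb Z^n$.*

## 5 Small Budgets and Gross Substitutes

The lower bound of Theorem 1 is trivial when $N/n$ is small. We now apply Lemma 2 in a second way, with an optimum that is a $0$–$1$ vector.

**The instance.** Suppose that

$$g=\left\lfloor\frac{\min\{n,N\}}{3\cdot10^k}\right\rfloor\ge1.$$

For $j=1,\dots,k+1$, put $g_j=10^{k+1-j}g$ and $w_j=2^{k+2-j}$. Note that $\sum_{h>j}w_h=w_j-2$.

Let $r=\sum_jg_j$, so that $2r\le\min\{n,N\}$. We may assume $N=r$, since translating the instance by $(N-r)e_1$ handles a larger budget.

Fix disjoint groups of players $G_1,\dots,G_{k+1}$, where $G_j$ consists of $g_j$ pairs. Form $Z_j$ by choosing one player from each pair of $G_j$, independently and uniformly. Let $Z=\bigcup_jZ_j$, and let $c^j$ be the indicator vector of

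$$Z_1\cup\dots\cup Z_{j-1}\cup(G_j\setminus Z_j)\cup G_{j+1}\cup\dots\cup G_{k+1}.$$

Define

$$f(x)=\sum_{i=1}^n|x_i-\mathbf 1_Z(i)|+\sum_{j=1}^{k+1}w_j\big(D(x,c^j)-2g_j\big)^+. \tag{7}$$

We have $D(c^{j+1},c^j)=g_j$ and $2g_j>2g_{j+1}+g_j$. The sequence is therefore nested, and $f$ is M♮-convex by Lemma 2. Also $D(\mathbf 1_Z,c^j)=g_j$, so $f(\mathbf 1_Z)=0$ and $\mathbf 1_Z$ is the unique minimizer.

**The later groups cancel.** Obtain $f_j$ from (7) by replacing $(D(x,c^h)-2g_h)^+$ with $D(x,c^h)-2g_h$ for every $h>j$. We claim that $f_j$ depends only on $Z_1,\dots,Z_j$.

This is clear for the first $j$ penalty terms. The rest of $f_j$ is separable, so it suffices to examine a player $i\in G_h$ with $h>j$. The centers before $c^h$ have $i$th coordinate $1$, whatever $Z$ is. With $\xi=x_i$, the other separable terms involving this player add up to

$$|\xi-1|+w_h\xi^++(w_h-2)(\xi-1)^+\qquad\text{if }i\in Z_h,$$

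and to

$$|\xi|+w_h(\xi-1)^++(w_h-2)\xi^+\qquad\text{if }i\notin Z_h.$$

Since $|t|=2t^+-t$, both expressions equal

$$\mathbf 1_Z(i)-\xi+w_h\big(\xi^++(\xi-1)^+\big).$$

The constants $\mathbf 1_Z(i)$ sum to $g_h$ over $G_h$, which proves the claim.

**Counting evaluations.** Fix $x\in H$, and let $\delta_j=\sum_{i\in G_j}|x_i-\mathbf 1_Z(i)|$. Moving each $x_i$ to the nearest point of $\{0,1\}$ cannot increase $\delta_j$. After that move, the pairs contribute independent variables in $[0,2]$ with mean $1$. Hoeffding's inequality gives

$$\Pr[\delta_j\le g_j/2\mid Z_1,\dots,Z_{j-1}]\le e^{-g_j/8}\le e^{-g/8}. \tag{8}$$

Suppose that $j\le k$ and $\delta_j>g_j/2$. The center $c^{j+1}$ agrees with $\mathbf 1_Z$ on $G_j$, and its coordinates sum to $r+\sum_{h>j+1}g_h\le r+g_j/90$. By (3),

$$2D(x,c^{j+1})\ge\delta_j-g_j/90>4g_{j+1}.$$

By (4), $D(x,c^h)>2g_h$ for every $h>j$, and so $f(x)=f_j(x)$.

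Finally, let $A=\{x:f(x)\le g/2\}$. If $x\in A$, then $\delta_{k+1}\le g/2$. By (8), Lemma 4 applies with $\sigma_j=Z_j$ and $p=p'=e^{-g/8}$. We have proved the following.

**Theorem 2.** *Let $g=\lfloor\min\{n,N\}/(3\cdot10^k)\rfloor\ge1$. For every randomized $k$-round algorithm with at most $Q$ evaluations, there is an M♮-convex $f:\mathbb Z^n\to\mathbb Z$ on which it returns a solution of (1) with cost within $g/2$ of optimal with probability at most $(Q+1)e^{-g/8}$.*

**Corollary 1.** *Let $N\ge n\ge2$. An algorithm that solves (1) with probability at least $2/3$ for all finite-valued M♮-convex costs, using at most $2^{\sqrt n}$ evaluations, needs $\Omega(\log N)$ rounds. The implied constant is absolute.*

*Proof.* If $N\ge n^2$, Theorem 1 gives $N^{1/(2k)}\le(N/n)^{1/k}\le45000$. If $N<n^2$, Theorem 2 gives $g=\mathcal O(\sqrt n)$, and so $k\ge\frac12\log_{10}n-\mathcal O(1)$. Since $k\ge1$, both cases give $k=\Omega(\log N)$. □

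### Gross substitutes valuations

A valuation $v$ on subsets of $n$ items has the *gross substitutes* property if raising some prices never forces the buyer to drop a demanded item whose price is unchanged. Fujishige and Yang [6] proved that this is equivalent to $-v$ satisfying the exchange property (2) on $\{0,1\}^n$.

**Corollary 2.** *Let $g=\lfloor n/(3\cdot10^k)\rfloor\ge1$. There are an integer $r$ and a distribution over monotone, normalized, integer-valued gross substitutes valuations on $n$ items with the following property. A randomized $k$-round algorithm making at most $Q$ value queries, on sets of any size, succeeds at each task below with probability at most $(Q+1)e^{-g/8}$:*

(a) *finding a demanded set when every item has price $2^{k+2}$;*

(b) *finding a $(1-20^{-k-1})$-approximate solution of $\max\{v(S):|S|\le r\}$.*

*Consequently, polynomially many queries require $\Omega(\log n)$ rounds, either to compute demanded sets or to maximize exactly under a cardinality constraint.*

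*Proof.* Build the function (7) with this $g$ and budget $r=\sum_jg_j$. The groups fit because $2r\le n$. Put $L=2^{k+2}$, write $f(S)$ for the cost of giving one unit to each member of $S$, and define

$$v(S)=L|S|+f(\emptyset)-f(S).$$

Exchanges between two $0$–$1$ allocations produce $0$–$1$ allocations, and affine terms do not affect (2). So $v$ has the gross substitutes property.

Adding an item changes each $D(\cdot,c^j)$ by at most $1$ in absolute value. It therefore changes $f$ by at most $1+\sum_jw_j<L$. Hence $v$ is monotone, $v(\emptyset)=0$, and $v(Z)\le2Lr$.

At uniform price $L$, the only demanded set is $Z$. If $|S|\le r$ and $f(S)>g/2$, then $r<\frac{10}9\,10^kg$ gives

$$\frac{v(Z)-v(S)}{v(Z)}>\frac{g}{4Lr}>\frac{9}{160\cdot20^k}>20^{-k-1}.$$

Success at either task thus requires an output in the set $A$ used for Theorem 2. The number $f(\emptyset)$ does not depend on $Z$, so a query to $v$ is one evaluation of $f$. The probability bound follows.

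For the last assertion, take $k=\lfloor\frac12\log_{10}n\rfloor$, for which $g=\Omega(\sqrt n)$. □

## 6 Conclusion

For fixed $n$ and $k$, resource allocation with finite-valued M♮-convex costs takes $\Theta(N^{(n-1)/k})$ evaluations in $k$ rounds. The block method for separable costs extends to this class and attains the optimal exponent, but its ability to finish cheaply in a few phases does not extend.

Two gaps remain. We have no upper bound matching Theorem 2, so the best dependence on $k$ for gross substitutes valuations is not determined here. We also leave open whether $\mathcal O(\log N)$ rounds suffice with a number of evaluations polynomial in $n$ and $\log N$.
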